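# Worst-Case and Smoothed Complexity of Inverse Scale Space Flows in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many steps the adaptive inverse scale space method needs on one-dimensional signals of length $n$. For denoising with the $\ell^1$ norm of the Dirichlet Laplacian, the flow started at zero can take $2^{cn}$ steps for infinitely many $n$, although only the data are chosen adversarially. The regularization path of $\ell^1$ trend filtering can likewise have $2^{\lfloor (n-5)/4\rfloor}$ linear pieces. We then show that noise destroys such examples for the flow. Let the forward operator be well conditioned with banded normal matrix, and add Gaussian noise of at least inverse polynomial relative size to arbitrary data. With high probability the number of steps is polynomial for $\ell^1$ regularization, and quasi-polynomial if first or second differences are penalized.

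**Key words:** Inverse Scale Space, Active Set Methods, Smoothed Analysis, Trend Filtering, Polyhedral Functions

## 1 Introduction

The inverse scale space flow

$$\partial_t p(t)=A^T(f-Au(t)),\qquad p(t)\in\partial J(u(t)), \tag{1.1}$$

turns data $f$ into a multiscale family of reconstructions [BGOX06]. Möller and Burger [MB11], extending [BMBO13], proved that $u$ is piecewise constant for polyhedral $J$. Their adaptive inverse scale space method (aISS) computes it exactly, with one constrained least squares problem per jump. We call the jumps *steps*. The same flow is used for variable selection [ORXYY16] and describes the training of diagonal linear networks [PF23].

The termination proofs in [MB11, PF23] count index sets and so give exponential bounds, whereas the method is fast in experiments. We explain this gap for the one-dimensional problems that appear in [MB11, Section 6.4], in the way that [KM72] and [ST04] explain it for the simplex method.

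*The worst case is exponential for standard regularizers.* For $A=\mathrm{Id}$ and the $\ell^1$ norm of first differences, the flow and the variational path have at most $n-1$ breakpoints (cf. [FHHT07, BBCN21]). We show that both can have exponentially many for second differences (Theorems 1 and 2). Earlier exponential examples for the Lasso path [MY12], the gravitational method [MPZ01] and Wolfe's method [DHR20] use specially constructed matrices. Ours use the second difference matrix on a uniform grid. To our knowledge, no superpolynomial lower bound was known for trend filtering [KKBG09, Tib14].

*Noise removes these examples for the flow.* For well conditioned $A$ with banded $A^TA$, we prove a high probability bound that is polynomial for $\ell^1$ regularization and quasi-polynomial for first and second differences (Theorem 3). It allows arbitrary weights, sign constraints and starting points, and $A$ is not perturbed.

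Smoothed bounds for the simplex method [ST04] and the Lasso path [LS18] use that each point of the path solves an optimization problem of its own. Greedy active set methods can instead be analyzed through a linear convergence rate. Neither approach applies to (1.1): its state depends on its whole history, and a step may make arbitrarily little progress. The local search analyses [ER17, ABPW17], which extract progress from long sequences of moves, are closer in spirit. Our argument differs in that it makes no attempt to bound the progress from below. It counts the small moves scale by scale.

Section 2 rewrites the flow as an active set method. Section 3 contains the lower bounds, and Section 4 the bound for noisy data.

## 2 The flow as an active set method

### 2.1 Setting

Let $n\ge2$ and set $u_0=u_{n+1}=0$. Define invertible $n\times n$ matrices by

$$T_0=\mathrm{Id},\qquad (T_1u)_j=u_j-u_{j-1},\qquad (T_2u)_j=u_{j-1}-2u_j+u_{j+1}.$$

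For $k\in\{0,1,2\}$ and nonempty closed intervals $C_j\subset\mathbb R$ we consider

$$J(u)=\sum_{j=1}^n\ \sup_{v_j\in C_j}v_j\,(T_ku)_j. \tag{2.1}$$

The choice $C_j=[-1,1]$ gives $\|T_ku\|_1$. A single point $C_j=\{0\}$ leaves an entry unpenalized. Half lines give nonnegativity, monotonicity or convexity constraints.

Let $A$ be injective. Put $w=T_ku$, $p=T_k^Tv$, $\Phi=AT_k^{-1}$ and $G=\Phi^T\Phi$. Then (1.1) becomes

$$\partial_tv=\Phi^T(f-\Phi w),\qquad v_j\in C_j,\qquad w_j\in N_j(v_j), \tag{2.2}$$

where $N_j$ is the normal cone of $C_j$. For two solutions, $\langle v-\tilde v,G^{-1}(v-\tilde v)\rangle$ is nonincreasing, so $v(0)$ determines the flow.

By [MB11, Theorems 2 and 3], $v$ is piecewise linear and $w$ has finitely many jumps $t_1<t_2<\dots$. At $t_0=0$ and at each jump, $w(t_l)$ minimizes $\|f-\Phi w\|$ subject to $w_j\in N_j(v_j(t_l))$ for all $j$.

### 2.2 Switches and rounds

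For $I\subset\{1,\dots,n\}$ let $w^I$ be the least squares solution supported in $I$, and set

$$E(I)=\|f-\Phi w^I\|^2,\qquad z(I)=w^I+\Phi^T(f-\Phi w^I).$$

Thus $z_j(I)$ is a coefficient for $j\in I$ and a correlation with the residual for $j\notin I$.

A *switch* inserts or deletes one index $i$. Its *size* is $|E(I\triangle\{i\})-E(I)|^{1/2}$. If $i\notin I$ and $\alpha$ is the distance of the $i$-th column of $\Phi$ from the span of the columns in $I$, then

$$z_i(I)=\alpha^2z_i(I\cup\{i\}),\qquad E(I)-E(I\cup\{i\})=z_i(I)\,z_i(I\cup\{i\}). \tag{2.3}$$

Here $\|\Phi^+\|^{-1}\le\alpha\le\|\Phi\|$, where $\Phi^+$ is the pseudoinverse.

**Definition 1.** A *round* from $I$ to $I''$ is the insertion of an index $j\notin I$, followed by zero or more deletions of elements of $I$, such that

- **(R1)** an index $i$ is deleted from the current set $I'$ only if $z_i(I')z_i(I)\le0$;
- **(R2)** $E(I)-E(I'')\ge z_j(I)^2/(n\|\Phi\|^2)$.

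By (R2), no deletion in a round is larger than its insertion.

**Lemma 1.** *The flow (2.2) generates a sequence of consecutive rounds with at least one round per step.*

*Proof.* The vector $w(t_l)$ is feasible for the problem solved at $t_{l+1}$. It equals $w^I$, where $I$ consists of its support and of the indices for which $C_j$ is a point. We solve the new problem by the method of Lawson and Hanson [LH74], starting from $w^I$.

If $w^I$ is not optimal, we insert an index $j$ for which $z_j(I)\ne0$ has an admissible sign. With $I'$ the current set, we move towards $w^{I'}$. If a sign constrained entry vanishes on the way or on arrival, we delete it and continue with the smaller set. This gives (R1). The first segment lowers the objective below $E(I)$, so $j$ is never deleted.

There are at most $n$ segments. Each points towards a minimizer on a subspace containing it, so a displacement $x$ lowers the objective by at least $\|\Phi x\|^2$. Hence $E(I)-E(I'')\ge\|\Phi(w^{I''}-w^I)\|^2/n$. The correlation of the residual with column $j$ has changed from $z_j(I)$ to zero, which gives (R2). As $E$ decreases strictly, finitely many rounds reach $w(t_{l+1})$. □

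## 3 Exponentially many steps

Our examples iterate a folding map, as do those of [KM72, MY12]. The fold comes from a simple property of second differences: activating one constraint reverses the sign with which a perturbation passes along the grid.

### 3.1 The variational path

Let $D$ be $T_2$ without its first and last row.

**Theorem 1.** *For $n\ge9$ there is $f\in\mathbb R^n$ such that the trend filtering path*

$$\lambda\mapsto u_\lambda=\arg\min_u\tfrac12\|u-f\|^2+\lambda\|Du\|_1$$

*has at least $2^{\lfloor(n-5)/4\rfloor}$ linear pieces.*

*Proof.* Put $N=\lfloor(n-5)/4\rfloor$ and $K=DD^T$, which has stencil $(1,-4,6,-4,1)$. The vector $g=Df$ can be chosen freely. The optimality conditions for $w=Du_\lambda$ are $Kv+w=g$, with $\|v\|_\infty\le\lambda$ and $w$ in the normal cone of this cube at $v$.

Call the sites $2,6,\dots,4N+2$ and all later sites *pinned*. We first construct $\hat g$ for an auxiliary problem with parameter $\mu$. It asks for $Kd+w=\hat g+\mu e_1$ in all rows that are not pinned, with

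- $d=0$ at pinned sites;
- $w=0$ at the other odd sites;
- $d_{4i}\le0\le w_{4i}$ and $d_{4i}w_{4i}=0$ for $1\le i\le N$.

Write $(x,a,b,c,y)=(d_{4i-3},d_{4i-1},d_{4i},d_{4i+1},d_{4i+3})$. The rows $4i-1,4i,4i+1$ form cell $i$ and read

$$x+6a-4b+c=\hat g_{4i-1},\qquad -4a+6b-4c+w_{4i}=\hat g_{4i},\qquad a-4b+6c+y=\hat g_{4i+1}.$$

Suppose that the cells after $i$ have been constructed with two properties.

1. They yield $y=Y(c)$, with $Y$ continuous, piecewise linear and of slope $-\theta\in[-1,0]$.
2. Every subset of $\{i+1,\dots,N\}$ equals $\{l>i:w_{4l}>0\}$ on some bounded open interval of values of $c$.

For $i=N$ this holds with $Y=0$. Choose $c_0$ to the right of all these intervals. Choose the three entries of $\hat g$ such that $x=a=b=w_{4i}=0$, $c=c_0$ solves cell $i$.

From this point two branches of solutions extend over $c\le c_0$. With primes denoting derivatives in $c$, they satisfy

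$$b=0:\qquad a'=-(6-\theta),\quad x'=35-6\theta,\quad w_{4i}'=-4(5-\theta);$$

$$w_{4i}=0:\qquad a'=2-\tfrac35\theta,\quad x'=-(5-2\theta),\quad b'=\tfrac23(a'+1).$$

For $c<c_0$ the first branch has $w_{4i}>0$ and covers all $x<0$. The second has $b<0$ and covers all $x>0$. On both, $da/dx\in[-1,0]$. Each branch runs through all $c<c_0$, so both properties hold for the cells from $i$ on.

Finally, row 1 reads $6d_1+Y(d_1)=\hat g_1+\mu$, and we take $\hat g_1=0$. Thus $\mu\mapsto d_1$ is a homeomorphism. As $\mu$ runs through a suitable compact interval, all $2^N$ patterns occur on open subintervals.

Let $o$ be the indicator vector of the odd sites up to $4N+1$, and $\pi$ that of the pinned sites. Set

$$g=K(\mathbf 1-o)+\varepsilon\hat g+\pi,\qquad \lambda=1-\varepsilon\mu/3,\qquad v=\lambda\mathbf 1-o+\varepsilon d(\mu).$$

The vector $K\mathbf 1$ equals $3$ in row 1 and vanishes in the other rows that are not pinned. So $g-Kv$ equals $\varepsilon w(\mu)$ in all those rows, and $1+O(\varepsilon)$ in the pinned rows. For small $\varepsilon>0$ the optimality conditions hold.

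Hence $Du_\lambda$ has $2^N$ different supports on open intervals of $\lambda$. A linear piece accounts for at most one of them. □

### 3.2 A cascade of gates

The flow has memory, so a static fold is not enough. We need a mechanism that doubles the number of events in time.

A *gate* with threshold $b>0$ and input $\xi(t)$ is the problem

$$s(0)=0,\qquad s\ge0,\qquad b+\xi+s'\ge0,\qquad s\,(b+\xi+s')=0.$$

Its solution is $s(t)=X(t)-\min_{[0,t]}X$, where $X(t)=-\int_0^t(b+\xi)$. Fix $\beta\ge3$ and put $\rho=\beta-1$. The *output* of the gate is

$$\xi+\beta s'=\begin{cases}\xi&\text{where }s=0,\\ -\rho\xi-\beta b&\text{where }s>0.\end{cases} \tag{3.1}$$

**Lemma 2.** *For $\beta\ge3$ there are constants $Q\in\mathbb N$, $\mu>1$, $\eta>0$, $C$ and thresholds $0<b_i\le C\mu^i$ with the following property. Let $\tau>0$ and $N=qQ+1$ with $q\in\mathbb N$. Let $F_{il}(t)$ be measurable, with $|F_{il}|\le\eta$ for $0\le l\le i$ and $|F_{il}|\le\eta^{l-i}$ for $l>i$. Then the $N$ gates with thresholds $b_i$ and inputs*

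$$\xi_i=-\mathbf 1_{[0,\tau]}+\beta\sum_{l<i}s_l'+e_i,\qquad e_i=F_{i0}+\sum_{l=1}^NF_{il}s_l',$$

*have a solution on $[0,2\tau]$ such that $|s_i'|\le C\mu^i$ and $s_N$ leaves zero at least $2^q$ times.*

*Proof.* We first treat the $e_i$ as given functions with $|e_i|\le\eta_0\mu^i$. Then $\xi_{i+1}$ is the output of gate $i$ plus the error $e_{i+1}-e_i$.

Call $\xi$ an $(r,\Lambda,\varepsilon,M)$*-train* if there are $r$ intervals (pulses), each followed immediately by an interval of the same length (its pause), all disjoint, such that

$$|\xi+\Lambda|\le\varepsilon\Lambda\ \text{ on pulses},\qquad |\xi|\le\varepsilon\Lambda\ \text{ on pauses},\qquad -\Lambda/2\le\xi\le M\Lambda\ \text{ elsewhere}.$$

We normalize $\Lambda=1$ and consider a pulse of length $1$. Put

$$\theta=1-\frac1{4\beta},\qquad \theta'=\frac34-\frac1{16\beta},\qquad \tau_1=\frac1{4\beta-1}.$$

Apply three gates with thresholds $\theta$, $\rho\theta$ and $\theta'$. If $\varepsilon$ and the errors vanish, (3.1) gives the following values and durations, listed from the start of the pulse. Each row continues with zero until the end of the pause.

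| after gate | (value; duration) |
|---|---|
| 1 | $(-\frac34;1)$, $(-\beta\theta;\tau_1)$ |
| 2 | $(-\frac34;1)$, $(0;\tau_1)$, $(-\beta\rho\theta;\tau_1/\rho)$ |
| 3 | $(-\frac{11}{16};1)$, $(-\beta\theta';\tau_2)$, $(0;\tau_1-\tau_2)$, $(\rho^2\beta\theta-\beta\theta';\tau_1/\rho)$, $(-\beta\theta';\tau_3)$ |

Here

$$\tau_2=\frac1{12\beta-1}<\frac{\tau_1}3,\qquad \tau_3=\frac{(\beta\rho\theta-\theta')\tau_1}{\rho\theta'}<\frac1{4\theta'}\le\frac{12}{35}.$$

Since $\tau_1+\tau_1/\rho+2\tau_3<1$, the last row contains two pulses of height $\beta\theta'$, each with room for its pause. All its other values exceed $-\beta\theta'/2$. All three thresholds exceed $1/2$, so away from the original pulses and pauses the signal passes unchanged.

In every phase the input of a gate stays at a fixed distance from minus its threshold, and the inequalities above are strict. So if $\varepsilon$ is small and the errors are at most a small $\eta_1$, all values and durations change by $O(\varepsilon+\eta_1)$. The three gates therefore map an $(r,1,\varepsilon,1)$-train to a $(2r,\beta\theta',C_0(\varepsilon+\eta_1),C_0)$-train, with $C_0=C_0(\beta)$.

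Next consider gate 1 alone, with $M\ge1$. By the first row and (3.1), it maps an $(r,1,\varepsilon,M)$-train to an

$$\Big(r,\ \beta\theta,\ \frac{\rho}{\beta\theta}\,\varepsilon+\eta_1,\ \max(1,M/2)\Big)\text{-train},\qquad\text{where }\frac\rho{\beta\theta}<1.$$

We append $Q-3$ gates of this kind, each threshold being $\theta$ times the current height. Choose $Q$ large, then $\varepsilon$ small, then $\eta_1$ small. The resulting block of $Q$ gates maps $(r,\Lambda,\varepsilon,1)$-trains to $(2r,\mu^Q\Lambda,\varepsilon,1)$-trains, where $\mu^Q=\beta\theta'(\beta\theta)^{Q-3}$.

Repeat this block $q$ times, and let gate $N$ begin a further block. The height and threshold at gate $i$ are comparable to $\mu^i$. So for small $\eta_0$ all errors are admissible, and $|s_i'|\le C\mu^i$. Moreover $\xi_N$ has $2^q$ pulses, and $s_N$ leaves zero at each of them.

It remains to determine $e$. The set $\{e:|e_i|\le\eta_0\mu^i\}$ is convex and weakly compact in $L^2$. For small $\eta$, summing geometric series shows that $e\mapsto(F_{i0}+\sum_lF_{il}s_l')_i$ maps this set into itself. The map is weakly continuous by the formula for $s$. The Schauder–Tychonoff theorem gives a fixed point. □

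### 3.3 The inverse scale space flow

**Theorem 2.** *There is $c>0$ such that for all sufficiently large $n\equiv5\pmod 6$ and suitable $f\in\mathbb R^n$, the flow with $A=\mathrm{Id}$, $J(u)=\|T_2u\|_1$ and $p(0)=0$ takes at least $2^{cn}$ steps.*

*Proof.* With $K=T_2^2$ and $g=T_2f$, the flow reads

$$Kv'+w=g,\qquad v(0)=0,\qquad w\in N(v),$$

where $N$ is the normal cone of $[-1,1]^n$. Every change of slope of $v$ is a step.

**A reference flow.** Consider vectors with $v_{-j}=-v_j$ and $v_{6-j}=v_j$. On them $K$ acts by

$$(v_1,v_2,v_3)\mapsto(5v_1-4v_2+v_3,\ -4v_1+7v_2-4v_3,\ 2v_1-8v_2+6v_3).$$

For the data $(g_1,g_2,g_3)=(6,-7,8)$, the flow is as follows.

| time | $(v_1',v_2',v_3')$ | $(w_1,w_2,w_3)$ | final value of $v$ |
|---|---|---|---|
| $(0,\frac19)$ | $(5,7,9)$ | $(0,0,0)$ | $(\frac59,\frac79,1)$ |
| $(\frac19,\frac57)$ | $(\frac{14}{19},-\frac{11}{19},0)$ | $(0,0,\frac{36}{19})$ | $(1,\frac37,1)$ |
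| $(\frac57,\frac97)$ | $(0,-1,0)$ | $(2,0,0)$ | $(1,-\frac17,1)$ |

Call the sites $j\equiv3\pmod6$ *middle sites*. In the last phase all odd sites are in contact with the boundary, and $w=0$ at the middle sites.

We subtract $(\nu-1)Ke_2$ from $g$, where $|\nu-15/7|\le1/n$. This only adds $-(\nu-1)t$ to $v_2$, which reaches $-1$ at time $1$ if $\nu=15/7$. Let $\bar g$ denote these data. Let $(\bar v,\bar w)$ be this evolution, with site 2 stopped at $t=1$.

On the even sites $K$ is tridiagonal with stencil $(1,6,1)$. Put $r=3-2\sqrt2$. Stopping site 2 changes the velocities of the even sites by amounts $\delta_{2k}$ with

$$\delta_2=\nu,\qquad 0\le-\delta_{2k+2}/\delta_{2k}\le1/5,\qquad \delta_{2k}=\nu(-r)^{k-1}(1+o(1))\ \text{ for }2k\le\tfrac45n.$$

It changes $\bar w_{2k+1}$ by $4(\delta_{2k}+\delta_{2k+2})$. At site 1 and at all middle sites this change has the sign of the contact. At the other odd sites its modulus is less than $1.8$. Also $\bar w_2<-1$ after time 1, and the other even sites stay at a fixed distance from $\pm1$ on $[0,9/7]$.

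**Perturbations at the middle sites.** Let $g=\bar g+\tilde g$, with $\tilde g$ supported on the middle sites and exponentially small in $n$. We claim that the flow satisfies $v(5/7)=\bar v(5/7)$.

Put $e=v-\bar v$. Monotonicity of $N$ gives $\|T_2e(t)\|\le t\|T_2^{-1}\tilde g\|$ for $t\le5/7$, which is exponentially small. Up to time $1/2$, therefore, only middle sites are in contact, and $Ke$ is supported on them. On $(1/9,1/2)$ we have

$$\tfrac12\tfrac{d}{dt}\|T_2e\|^2=\langle e,\bar w+\tilde g\rangle-\langle e,w\rangle\le-\sum_{j\text{ middle}}|e_j|\le-\tfrac14\|T_2e\|.$$

The last inequality follows from $\|T_2e\|^2=\langle e,Ke\rangle$ and $\|Ke\|_\infty\le4\|T_2e\|$. Thus $e(1/2)=0$. On $(1/2,5/7)$ the pair $(\bar v,\bar w+\tilde g)$ solves the flow, and the claim follows by uniqueness.

**The gates.** Apply Lemma 2 with $\beta=8\sqrt2/S_0\approx8.6$, where $S_0=8\sqrt2-10$. Choose sites $j_1<\dots<j_N$ in $[n/2,3n/4]$, congruent to $3$ modulo $12$, with constant spacing $12B$. Here $B$ is a large constant, and we can take $N=qQ+1$ with $q\ge cn$. At all other middle sites let $\tilde g$ have modulus $r^{n/8}$ and the sign of the contact.

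On $[5/7,9/7]$ we look for the flow in the form $v=\bar v-y$ with $y(5/7)=0$. We require

- $y=0$ at the odd sites other than the $j_i$;
- $(Ky')_j=0$ at the even sites, except that $y_2'=0$ after time 1.

Then $w=\bar w+\tilde g+Ky'$. At distance at least $n/8$ from the ends, the inverse of the matrix $(1,6,1)$ has entries $(-r)^{|k-l|}(1+o(1))/(4\sqrt2)$. Eliminating the even sites and writing $\varpi=r^{6B}$, we obtain

$$w_{j_i}=\bar w_{j_i}+\tilde g_{j_i}+\sum_lS_{il}(t)\,y_{j_l}',$$

$$S_{ii}=S_0(1+o(1)),\qquad S_{il}=\beta S_0\,\varpi^{|i-l|}(1+o(1))\quad(i\ne l).$$

Moreover $\bar w_{j_i}=a_i\mathbf 1_{\{t>1\}}(1+o(1))$, where $a_i=a_1\varpi^{i-1}$. The number $a_1>0$ is $O(r^{n/4})$ and can be chosen independently of $\nu$. All error terms are uniform.

Set $\tilde g_{j_i}=a_i(b_i-1)$ and $y_{j_i}=a_is_i/S_0$. Up to factors $1+o(1)$ in the coefficients, and an additive $o(1)$,

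$$\frac{w_{j_i}}{a_i}=b_i-\mathbf 1_{\{t\le1\}}+s_i'+\beta\sum_{l<i}s_l'+\beta\sum_{l>i}\varpi^{2(l-i)}s_l'.$$

For large $B$ and $n$, the contact conditions at the $j_i$ are thus the system of Lemma 2, with $\tau=2/7$. We also require $\varpi\mu<1/2$. The solution then has $\|y'\|_\infty=O(r^{n/4})$, which is negligible against $r^{n/8}$. So all other contact conditions are preserved.

Before time 1 the system does not involve $\nu$, and its solution is unique by monotonicity. We can therefore choose $\nu$, exponentially close to $15/7$, such that $v_2(1)=-1$ exactly. Then $v$ is the flow, and $v_{j_N}$ leaves the value $1$ at least $2^q$ times. □

Good conditioning does not prevent this behavior.

**Proposition 1.** *Let $A_{ij}=12,7,1$ for $i-j=0,1,2$, let all other entries vanish, and let $J(u)=\|u\|_1$. For large $n$ there are data and a starting subgradient for which the flow takes at least $2^{cn}$ steps, with an absolute $c>0$.*

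*Proof.* The symbol of $A$ is $12(1+x/3)(1+x/4)$, so $A^{-1}$ has entries $(-1)^d(4\cdot3^{-d}-3\cdot4^{-d})/12$ on its $d$-th subdiagonal. Summing geometric series gives

$$(G^{-1})_{j,j+d}=(-1)^d\big(c_1(j)\,3^{-d}-c_2(j)\,4^{-d}\big),$$

where $144c_1(j)\to54/11$ and $144c_2(j)\to192/55$ as $j\to\infty$. For the limits put $S_0=c_1-c_2$ and $\beta=c_1/S_0=45/13\ge3$.

The flow reads $w=w^\circ-G^{-1}v'$, where $w^\circ=A^{-1}f$ is arbitrary. Take $j_i=(i+1)B$ for $0\le i\le N$, with $B$ large and even, and put $\varpi=3^{-B}$. Keep all other sites at $v_j=1$ by making $w_j^\circ$ large. Write $v_{j_i}=1-\varpi^is_i$ and set

$$w^\circ_{j_0}=S_0/\beta,\qquad w^\circ_{j_i}=S_0\varpi^ib_i\quad(i\ge1).$$

Let $j_0$ be out of contact up to time 1 and in contact afterwards. Eliminating $s_0'$ gives $\beta s_0'=-\mathbf 1_{[0,1]}$, up to terms that are admissible as $F_{il}$ for large $B$. We obtain the system of Lemma 2 with $\tau=1$. Finally, choose $s_0(0)\approx1/\beta$ such that $s_0(1)=0$. □

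## 4 Noisy data

We call $A\in\mathbb R^{m\times n}$ *$\kappa$-regular* if it is injective, $\|A\|,\|A^+\|\le\kappa$, and $(A^TA)_{ij}=0$ for $|i-j|>\kappa$. Both operators of Section 3 have this property with $\kappa$ independent of $n$.

**Theorem 3.** *Let $A$ be $\kappa$-regular, $k\in\{0,1,2\}$ and $\delta\in(0,1)$. Let $f=f_0+\sigma\zeta$, where $f_0$ is arbitrary, $\sigma>0$ and $\zeta$ is standard Gaussian. Put $M=2n(1+\|f_0\|/\sigma)/\delta$. With probability at least $1-\delta$, every sequence of consecutive rounds has length at most*

$$M^{C}\quad(k=0),\qquad\qquad M^{C\log^2n}\quad(k=1,2),$$

*where $C$ depends only on $\kappa$. On the same event, these bounds hold for the number of steps of the flow (1.1), for all regularizers (2.1) and all starting points.*

The last assertion follows from Lemma 1. Rounds are invariant under scaling of $f$, so we assume $\sigma=1$.

### 4.1 Locality

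The *markers* of a set $I$ are all indices if $k=0$, and the elements of $I$ if $k=1,2$. Let $d_I(i,j)$ be the number of markers of $I$ strictly between $i$ and $j$. The next lemma uses the classical decay of inverses of band matrices [DMS84].

**Lemma 3.** *There are $\gamma\in(0,1]$ and $C$, depending only on $\kappa$, such that for all $f,I,I',j$,*

$$|z_j(I)-z_j(I')|\le n^C\sum_{i\in I\triangle I'}e^{-\gamma d_{I'}(i,j)}\,|z_i(I)|. \tag{4.1}$$

*Proof.* Let $x^i$ be the solution of $x_l=\mathbf 1_{\{l=i\}}$ for $l\notin I'$ and $(Gx)_l=\mathbf 1_{\{l=i\}}$ for $l\in I'$. Then

$$w^{I'}-w^I=\sum_{i\in I\triangle I'}\pm z_i(I)\,x^i,\qquad z(I')-z(I)=(\mathrm{Id}-G)(w^{I'}-w^I).$$

Call a vector *localized* if its $j$-th entry is at most $n^Ce^{-\gamma d_{I'}(i,j)}$ in modulus, for suitable $C$ and $\gamma$. It suffices to show that $x^i$ and $Gx^i$ are localized.

For an index $l$, let $l^-<l<l^+$ be its neighbors in $I'\cup\{0,n+1\}$. Define $\psi_l$ as

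- the $l$-th unit vector if $k=0$;
- the indicator of $[l,l^+)$ if $k=1$;
- the hat function on $(l^-,l^+)$ with value 1 at $l$ if $k=2$.

Then $T_k\psi_l$ is supported in $\{l^-,l,l^+\}$, its entries have modulus at most 2, and $|(T_k\psi_l)_l|\ge1/n$.

The normalized vectors $\psi_l$, $l\in I'$, have a Gram matrix with spectrum in $[1/2,3/2]$. For $k\le1$ they are orthogonal. For $k=2$, the sum of squares of $\sum c_l\psi_l$ over a span of length $g$, with half weights at its ends, is $a(c_l^2+c_{l^+}^2)+2bc_lc_{l^+}$. Here $a=(2g^2+1)/(6g)$ and $b=(g^2-1)/(6g)\le a/2$, which proves the claim.

Consequently, the Gram matrix of the vectors $A\psi_l/\|\psi_l\|$ has condition number at most $3\kappa^4$. Its entries vanish if $d_{I'}(l,l')>\kappa+2$. By the Neumann series, the entries of its inverse decay exponentially in $d_{I'}$.

Write

$$u=T_k^{-1}x^i=\mathbf 1_{\{i\notin I'\}}\frac{\psi_i}{(T_k\psi_i)_i}+\sum_{l\in I'}c_l\psi_l.$$

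For every $l$ we have $\langle A\psi_l,Au\rangle=\langle T_k\psi_l,Gx^i\rangle$. For $l\in I'$ these equations form a Gram system for $c$. Its right hand side is polynomially bounded and supported within $\kappa+2$ markers of $i$. So $c$, $u$ and $x^i$ are localized. For $l\notin I'$, the same identity expresses $(Gx^i)_l$ through nearby entries of $u$ and the prescribed entries of $Gx^i$ on $I'$. Hence $Gx^i$ is localized as well. □

### 4.2 Few entries are small

Let $P=M^{C(\kappa)}$ be a common bound for $n$, $\|\Phi\|$, $\|\Phi^+\|$, $\|f_0\|$, $1/\delta$ and the factor $n^C$ in (4.1). Put $H=1$ if $k=0$ and $H=\log(n+1)$ otherwise. Define

$$h=\lceil200H/\gamma\rceil,\qquad \varepsilon=\frac1{20h},\qquad L_\ell=(1+\varepsilon)^\ell\,C_1h^2\log P,\qquad R_\ell=\lceil3L_\ell/\gamma\rceil.$$

We write $a\lesssim b$ if $a\le P^{Ch}b$ with an absolute constant $C$. Only finitely many such constants occur. We take $C_1=C_1(\gamma)$ so large that each of these factors is at most $e^{\varepsilon L_0}$.

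Put $\Theta=1+7h(2^h+2)$. Since $h\le C(\gamma)\log P$ and $L_\ell\ge(1+\ell\varepsilon)L_0$, we may also assume that

$$2n(2\Theta)^{\ell+1}\le e^{\varepsilon L_\ell}\qquad\text{for all }\ell\ge0. \tag{4.2}$$

**Lemma 4.** *With probability at least $1-\delta$ the following statements hold.*

1. *For all $I$ we have $E(\emptyset)-E(I)\le9P^2$ and $\|z(I)\|_\infty\le3P^2$.*
2. *Every switch has size at least $e^{-n-L_0}$.*
3. *For all $\ell$ and $I$, an interval with at most $20R_\ell$ markers of $I$ contains at most $h$ indices $j$ with $|z_j(I)|\le e^{-L_\ell/2}$.*

*Proof.* By Markov's inequality, the projection of $f$ onto the range of $\Phi$ has norm at most $3P$ with probability at least $1-\delta/3$. This gives the first statement.

The size of a given switch is the modulus of a Gaussian variable of variance one. A union bound over the at most $n2^n$ switches gives the second statement, with failure probability at most $\delta/3$.

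For the third, write $L=L_\ell$ and $R=R_\ell\le4L/\gamma$. Enlarge the interval by $R$ markers on each side, or up to the end of the grid. Let $I'$ be the part of $I$ in the enlarged interval. By (4.1) and the first statement,

$$|z_j(I)-z_j(I')|\le3P^4e^{-3L}\le e^{-L/2}$$

on the original interval. There are at most $ne^{22RH}$ possible sets $I'$.

For fixed $I'$ we have $z(I')=M_{I'}^{-1}\Phi^Tf$, where $M_{I'}$ consists of columns of $G$ and of $\mathrm{Id}$. So $z(I')$ is Gaussian with covariance at least $P^{-8}\mathrm{Id}$. Thus $h+1$ given entries all have modulus at most $2e^{-L/2}$ with probability $\lesssim e^{-(h+1)L/2}$. The union over $I'$ and over these entries has probability

$$\lesssim e^{88HL/\gamma-(h+1)L/2}\le e^{-12L}.$$

Summation over $\ell$ gives a failure probability of at most $\delta/3$. □

### 4.3 Counting the switches

From now on we assume the event of Lemma 4, and the argument is deterministic. By (2.3), the size of a switch of $i$ from $I$ is within a factor $P$ of $|z_i(I)|$. By (R2), a round whose insertion has size $s$ lowers $E$ by at least $s^2/P^5$.

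We say that a switch has *level* $\ell$ if its size lies in $(e^{-L_{\ell+1}},e^{-L_\ell}]$. The key fact is that each level has at most a fixed multiple of the number of switches at all earlier levels, up to an additive term.

**Proposition 2.** *A sequence of consecutive rounds in which all switches have size at most $e^{-L_0}$ contains at most $n\Theta^{\ell+1}$ switches of level $\ell$.*

*Proof.* We prove the bounds for all levels simultaneously, by induction on the length of an initial segment of the sequence of switches. Let $N_\ell$ be the counts in the current segment. The induction hypothesis gives $N_\ell\le2n\Theta^{\ell+1}$. By (4.2),

$$\text{the switches of level at least }\ell\text{ have total size at most }e^{-(1-\varepsilon)L_\ell}. \tag{4.3}$$

**Fixed markers.** By (4.1) and (4.3), every index that is switched in the segment satisfies $|z_j|\le e^{-L_0/2}$ throughout the segment. Call an index a *fixed marker* if it is a marker of every visited set. We measure distances by the number of fixed markers in between. Then (4.1) holds with this distance whenever all fixed markers are markers of $I'$.

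Markers that are not fixed are switched. So by Lemma 4, any $R_0$ consecutive markers of a visited set include at least $R_0-h\ge R_0/2$ fixed ones. It follows that an interval with at most $5R_\ell$ fixed markers has at most $20R_\ell$ markers of any visited set.

**Blocks and periods.** Fix $\ell$, and write $L=L_\ell$, $R=R_\ell$ and $a=e^{-(1-\varepsilon)L}$. Split the grid into at most $n$ intervals, called blocks. Each contains $R$ fixed markers, except that the last may contain fewer. For a block $W$, let $W^{(r)}$ be its union with the $r$ nearest blocks on each side.

A *period* of $W$ is a maximal run of consecutive switches containing no switch of level less than $\ell$ in $W^{(3)}$. The total number of periods of all blocks is at most $n+7\sum_{\ell'<\ell}N_{\ell'}$. We claim:

$$\text{a period of }W\text{ contains at most }h(2^h+2)\text{ switches of level }\ell\text{ in }W. \tag{4.4}$$

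**An almost isolated cluster.** Fix a period. By (4.1) and (4.3), each $z_j$ with $j\in W^{(2)}$ varies by $\lesssim a+e^{-\gamma R}\lesssim a$ during the period. So every index of $W^{(2)}$ that is switched in the period has $|z_j|\lesssim a$ throughout it. By Lemma 4 there are at most $h$ such indices.

Hence each block adjacent to $W$ contains a gap, that is, an interval without switched indices, with at least $(R-h)/(h+1)\ge2R/(3h)$ fixed markers. If the adjacent block is absent or is the last one, we use the end of the grid in place of the gap. Let $Y$ be the set of switched indices between the two gaps. It has at most $h$ elements and includes all switched indices of $W$.

Let $I_*$ be the first set of the period. For each set $I$ of the period put

$$\tilde I=(I\cap Y)\cup(I_*\setminus Y),\qquad \Psi(I)=E(\tilde I).$$

The potential $\Psi$ depends only on $I\cap Y$.

An element $i$ of $I\triangle\tilde I$ is of one of two kinds. Either it lies in $W^{(2)}$ beyond a gap and has $|z_i(I)|\lesssim a$, or it has distance at least $R$ from $Y$. Since $\gamma\cdot2R/(3h)\ge40\varepsilon L$, (4.1) gives

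$$\max_{j\in Y}|z_j(I)-z_j(\tilde I)|\le\omega\qquad\text{for some }\omega\lesssim e^{-(1+39\varepsilon)L}. \tag{4.5}$$

By (2.3), a switch in $Y$ changes $\Psi$ and $E$ by the same amount, up to an error $\lesssim e^{-(2+38\varepsilon)L}$. A switch outside $Y$ does not change $\Psi$.

**The effect of a round.** Consider a round that lies entirely in the period.

Suppose first that its insertion is in $Y$ and has size $s$. Deletions outside $Y$ can only increase $E$. So the switches in $Y$ lower $E$ by at least $s^2/P^5$ in total. They lower $\Psi$ by at least the same amount, minus an error $\lesssim e^{-(2+38\varepsilon)L}$.

Suppose next that its insertion is outside $Y$. Let $I$ be its initial set. Let $I_r$ be the set just before its $r$-th deletion in $Y$, and $i_r$ the deleted index. Put

$$D_r=\max_{j\in Y}|z_j(\tilde I_r)-z_j(\tilde I)|,$$

so that $D_1=0$. By (R1) and (4.5),

$$|z_{i_r}(I_r)|\le|z_{i_r}(I_r)-z_{i_r}(I)|\le D_r+2\omega.$$

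Then (4.1) and (4.5) give $D_{r+1}\le D_r+P(D_r+3\omega)$. Thus $D_r+3\omega\le3\omega(1+P)^h$. All these deletions have size $\lesssim e^{-(1+39\varepsilon)L}$, so their level exceeds $\ell$. The round increases $\Psi$ by $\lesssim e^{-(2+38\varepsilon)L}$.

In both cases the round increases $\Psi$ by at most some $\vartheta\lesssim e^{-(2+38\varepsilon)L}$. Call the round *essential* if its insertion is in $Y$ and has level $\ell$. An essential round lowers $\Psi$ by at least

$$e^{-(2+2\varepsilon)L}/P^5-\vartheta>2^h\vartheta.$$

**Essential rounds are few.** Regard the rounds of the period as a walk on the subsets of $Y$, through the values of $I\cap Y$. The walk never returns to the starting point of an essential round. Otherwise, erasing loops would give a return path of fewer than $2^h$ rounds. Along it $\Psi$ could increase by less than $2^h\vartheta$, which does not make up for the decrease. So there are at most $2^h$ essential rounds.

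A switch of level $\ell$ in $Y$ belongs to an essential round, or to one of the at most two rounds that lie only partly in the period. Each round switches an index at most once. This proves (4.4).

We conclude that

$$N_\ell\le h(2^h+2)\Big(n+7\sum_{\ell'<\ell}N_{\ell'}\Big).$$

Hence $n+7\sum_{\ell'\le\ell}N_{\ell'}\le n\Theta^{\ell+1}$, which completes the induction. □

*Proof of Theorem 3.* By the first statement of Lemma 4, at most $9P^7e^{2L_0}=P^{O(h^2)}$ rounds have an insertion larger than $e^{-L_0}$. Proposition 2 applies to each run of rounds between them.

By the second statement, only levels with $L_\ell\le n+L_0$ occur, so $\ell=O(h\log P)$. As $\log\Theta=O(h)$, each run has $P^{O(h^2)}$ switches. The total number of rounds is therefore $P^{O(h^2)}$. Finally, $h=O(1)$ for $k=0$ and $h=O(\log n)$ for $k=1,2$, with constants depending only on $\kappa$. □

## 5 Conclusions

Exact computation of the inverse scale space flow can take exponentially many steps, both for second order denoising and for a fixed well conditioned deconvolution problem. The trend filtering path can be exponentially long as well. For the flow, these examples are unstable: noise of inverse polynomial relative size leaves, with high probability, polynomially many steps in the deconvolution problem and quasi-polynomially many in the denoising problem. The upper bound does not depend on the rule by which indices are inserted.

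We have not optimized the exponents, and we do not know whether the flow has a polynomial bound for second differences. The counting argument uses that an interval has a number of configurations at most exponential in its number of markers, up to logarithms. It therefore does not cover images or dense measurement matrices.
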